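# Sleep First, Listen Last: The Age-Optimal Causal Policy for a DRX Receiver with Poisson Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Discontinuous reception (DRX) saves power at the price of older information. Existing studies of its Age of Information (AoI) tune three timers. This paper asks how small the time-average AoI can be under *any* causal sleep policy, given a sleep ratio and a minimum sleep time $\tau$. As in those studies, delivery is instantaneous and error-free, and power is measured by the sleep ratio alone. For Poisson updates we solve the problem exactly. The optimal receiver sleeps while its age is below a threshold and then listens until a packet comes. Only the first sleep after a reception can last longer than $\tau$. No timer setting is optimal, except possibly at one sleep ratio. For general stationary traffic, we determine the minimum excess over the always-on AoI to first order as $\tau\to0$. It is $\tau/2$ times a Neyman–Pearson curve of the traffic. For Poisson updates and sleep ratio $1/2$, the excess of the best timers is asymptotically more than three times this minimum.

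## I. Introduction

A User Equipment (UE) that tracks a remote process needs fresh data, but it cannot afford to keep its radio on. DRX lets the UE sleep while the base station (gNB) holds its packets. After a reception, DRX listens first and sleeps only when the traffic has been quiet for some time.

AoI [3] suggests the opposite order. Delaying a packet costs little if the UE's information is still fresh, and it costs much after a long silence. The best time to sleep may therefore be just after a reception.

Lin, Lin and Wei [1] began the study of AoI under DRX with Poisson arrivals. They computed the peak average AoI (PAoI) and proposed a two-phase rule for the timers. Their extended paper [2] computes the time-average AoI (TAoI) and treats its optimization over the three timers. The lower bound used in [1] is the AoI of a UE that never sleeps. The least AoI that a sleeping UE can reach was left undetermined.

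Age thresholds are familiar on the transmitter side [4], [5], and sleeping servers are analyzed in [6]. Rafiee and Ozel [7] proposed age thresholds for a sleeping receiver. In their model, updates that arrive during sleep are lost, and optimality over all policies is left open. Periodic Wi-Fi wake schedules are designed for AoI in [8]. For delay and energy costs, Azad et al. [9] optimize the lengths of sleep periods, and Ning and Cassandras [10] wake more often when traffic is likely. To our knowledge, the causal optimum for the buffered model of [1] has not been studied.

Our contributions, all with the delivery and power model of [1], are as follows.

1. For Poisson arrivals, we find an optimal causal policy and the exact trade-off between TAoI and sleep ratio (Theorem 1).
2. For Poisson arrivals of rate $\lambda$, we evaluate a plain policy with age threshold $\theta$ in closed form. It is always within $\lambda^2\tau^3/36$ of the optimum. It is exactly optimal if $\lambda\max\{\theta,\tau\}\ge\ln3$, and the constant $\ln 3$ is sharp (Theorem 2).
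3. For stationary traffic with finite rate and finite mean age, we find the trade-off to first order as $\tau\to0$ (Theorem 3).
4. For Poisson arrivals, we show that the timers miss the optimum at every sleep ratio in $(0,1)$ but possibly one, and we bound their loss from below as $\tau\to0$ (Theorem 4).

Section II gives the model. Section III derives the sleep ratio and age of threshold policies, and Section IV finds the optimal policy. Section V treats stationary traffic. Section VI compares the results with DRX timers, and Section VII concludes.

## II. System model

### A. Status update system with a causal sleep policy

Updates are generated at the gNB at times $t_n$, $n\in\mathbb Z$. These form a stationary, simple, almost surely nonempty point process of finite rate $\lambda$. Let $Y_n=t_n-t_{n-1}$. The age at the gNB is $X(t)=t-\max\{t_n:t_n\le t\}$. We assume that $\Delta_{LB}=\mathbb E[X(0)]$ is finite.

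A *causal policy* chooses sleep intervals $(\sigma_j,\sigma_j+s_j)$ with
$$\sigma_1\ge0,\qquad s_j\ge\tau,\qquad \sigma_{j+1}\ge\sigma_j+s_j .$$
Here $\tau>0$ is the minimum sleep time, called $T_s^{\min}$ in [1]. Each $\sigma_j$ is a possibly infinite stopping time of the filtration generated by the arrivals and an independent random seed. The length $s_j$ is known at $\sigma_j$.

Outside these intervals the UE is *active*, and its age is $\Delta(t)=X(t)$. During sleep $j$, its age is $\Delta(t)=X(\sigma_j)+t-\sigma_j$. As in [1], [2], where timers may be zero, two sleeps may be separated by a single instant, at which the freshest packet is delivered.

A *timer setting* $(T_o,T_i,T_s)$ is the following special case. Each sleep lasts $T_s\ge\tau$ and is followed by a listening timer $T_o$. Every reception replaces the running timer by a new one of length $T_i$. The UE sleeps when the timer expires.

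### B. Excess age

The sleep ratio $\gamma(\pi)$ of a policy $\pi$ is the lower limit of the expected fraction of $[0,T]$ spent asleep. Its TAoI is $\Delta_{LB}+J(\pi)$, where
$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T(\Delta-X)\,dt$$
is the *excess age*. We seek
$$J^\star(\gamma)=\inf\{J(\pi):\gamma(\pi)\ge\gamma\}.$$

An arrival at $t_n$ during a sleep raises $\Delta-X$ by $Y_n$. With $M=\sum_nY_n\delta_{t_n}$, a sleep $I=(\sigma,\sigma+s)$ therefore costs
$$\int_I(\Delta-X)\,dt=\int_I(\sigma+s-t)\,M(dt).\tag{1}$$
This is the gap-times-delay term of the area formula in [3]. The mean of $M$ is Lebesgue measure.

A sleep longer than $2\tau$ can be cut into equal pieces with lengths in $[\tau,2\tau]$. This keeps the sleep ratio and does not increase the age. **In all lower bounds we may thus assume $s_j\le2\tau$.** By (1), the sleep in progress at a time $T$ then has expected cost at most $8\tau^2$.

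## III. Sleep ratio and average age with Poisson arrivals

In Sections III, IV and VI the arrivals are Poisson, and we choose the time unit so that $\lambda=1$. For general $\lambda$, replace $\tau,\theta$ by $\lambda\tau,\lambda\theta$ and divide the resulting ages by $\lambda$.

### A. Overview of the age calculation

Define
$$\phi(s)=s-1+e^{-s},\qquad \psi(s)=\int_0^s\phi(u)\,du=\frac{s^2}2-\phi(s),$$
and put $\phi_0=\phi(\tau)$, $\psi_0=\psi(\tau)$ and $q=e^{-\tau}$.

Given $X(0)=a$, the age $X(t)$ equals $a+t$ with probability $e^{-t}$, and its remaining mass has density $e^{-u}$ on $(0,t)$. Its mean is $1+(a-1)e^{-t}$. Hence a sleep of length $s$ started at age $a$ has expected cost
$$c(a,s)=a\phi(s)+\psi(s).\tag{2}$$

We charge a price $\mu$ per unit of active time. The next lemma is the usual verification identity of average-cost control, written for this model.

**Lemma 1.** *Let $v$ be bounded and Lipschitz on $[0,\infty)$, let $\rho\in\mathbb R$, and set $\mu=\rho+v(0)$. Define*
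$$R(a,s)=v(a)-\rho s+c(a,s)-\int_0^se^{-u}v(u)\,du-e^{-s}v(a+s).$$
*For a policy with all $s_j\le2\tau$, let $A_T$ be the active part of $[0,T]$. Then*
$$\begin{aligned}\mathbb E\Big[\int_0^T(\Delta-X)\,dt+\mu|A_T|\Big]=\rho T&+\mathbb E\int_{A_T}(v-v')(X(t))\,dt\\&+\mathbb E\sum_{\sigma_j\le T}R(X(\sigma_j),s_j)+O(1).\end{aligned}\tag{3}$$

*Proof.* The generator of $X$ is $\mathcal Av=v'+v(0)-v$. Dynkin's formula gives $\mathbb E\int_0^T\mathcal Av(X)\,dt=O(1)$. Now integrate
$$\Delta-X+\mu\mathbf 1_{\rm active}-\rho-\mathcal Av(X)$$
over $[0,T]$. At active times the integrand is $(v-v')(X)$. By (2) and Dynkin's formula, its integral over sleep $j$ has conditional mean $R(X(\sigma_j),s_j)$ given the history at $\sigma_j$. Completing the last sleep changes the expectation by $O(1)$. ∎

### B. Threshold policies

The *threshold policy* $(\theta,r)$, with $\theta\ge0$ and $r\in[0,1]$, acts at time $0$, at each wake-up, and at each reception. If the age is below $\theta$, the UE sleeps for $\tau$. If the age equals $\theta$, it does so with probability $r$. Otherwise it listens until the next packet.

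Let $p_k$ be $1$, $r$ or $0$ according as $k\tau$ is below, equal to or above $\theta$. Put $\nu=\sum_{k\ge0}p_kq^k$.

**Proposition 1.** *The threshold policy has sleep ratio and excess age*
$$\gamma=\frac{\tau\nu e^\theta}{1+\tau\nu e^\theta},\qquad J_{\rm th}=\frac{\gamma\tau}2-(1-\gamma)\phi_0\sum_{k\ge0}p_kq^k(1+\theta-k\tau).\tag{4}$$

*Proof.* The system regenerates when a packet arrives during listening. Each cycle contains one listening period, of mean $1$. On average, $\nu$ sleeps start while the UE holds the packet that opened the cycle.

Each sleep delivers a new packet with age density $e^{-u}$ on $(0,\tau)$. The mean number of sleeps started while holding that packet is
$$\int_0^\tau e^{-u}\sum_{k\ge0}q^k\mathbf 1\{u+k\tau<\theta\}\,du=1-e^{-\theta}.$$
So a cycle has $\nu\sum_{i\ge0}(1-e^{-\theta})^i=\nu e^\theta$ sleeps on average. This gives $\gamma$.

For the age, define
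$$W(a)=\phi_0\sum_{k\ge0}q^k(\theta-a-k\tau)^+,\qquad \bar\rho=\frac\tau2-\frac{\phi_0e^{-\theta}}\tau=\frac{\psi_0+\phi_0(1-e^{-\theta})}{\tau}.$$
Then $W(a)=\phi_0(\theta-a)^++qW(a+\tau)$ and $\int_0^\tau e^{-u}W(u)\,du=\phi_0\phi(\theta)$. Hence $(v,\rho)=(W,\bar\rho)$ satisfies
$$\rho\tau-\psi_0+\int_0^\tau e^{-u}v(u)\,du=\theta\phi_0,\tag{5}$$
and for this pair
$$R(a,\tau)=\phi_0(a-\theta)^+.\tag{6}$$
Both expectations on the right of (3) vanish under the threshold policy. With $\bar\mu=\bar\rho+W(0)>0$, we obtain
$$J_{\rm th}+\bar\mu(1-\gamma)=\bar\rho.\tag{7}$$
Thus $J_{\rm th}=\gamma\bar\rho-(1-\gamma)W(0)$. Substituting $\gamma e^{-\theta}/\tau=(1-\gamma)\nu$ gives (4). ∎

The parameter $r$ fills the jumps of $\nu$ at multiples of $\tau$, so every $\gamma\in[0,1)$ occurs.

## IV. Age-optimal service policy

### A. The policy

Fix $\theta\ge0$. For $a\ge0$ and $s\in[\tau,2\tau]$, define
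$$Q_\rho(a,s)=\theta\phi_0+\int_\tau^s\big(\rho-\phi(u)+e^{-u}W(u)\big)du-a\phi(s)+e^{-s}W(a+s),$$
$$V_\rho(a)=\max\Big\{0,\max_{\tau\le s\le2\tau}Q_\rho(a,s)\Big\}.$$
The function $V_\rho$ is nonnegative, nonincreasing and Lipschitz. Since $Q_\rho(a,\tau)=W(a)$ for $a\le\theta$, we have $V_\rho\ge W$. Direct substitution in Lemma 1 shows that
$$R(a,s)=v(a)-Q_\rho(a,s)\quad\text{if (5) holds and }v=W\text{ on }[\tau,\infty).\tag{8}$$

Now put $v=V_\rho$ in (5). The left side is continuous and strictly increasing in $\rho$. It tends to $-\infty$ as $\rho\to-\infty$, and it is at least $\theta\phi_0$ at $\bar\rho$. So this scalar equation has a unique root $\rho(\theta)\le\bar\rho$.

Write $V=V_{\rho(\theta)}$ and $\mu(\theta)=\rho(\theta)+V(0)$. Let $s_\theta(a)$ be the smallest maximizer of $Q_{\rho(\theta)}(a,\cdot)$. At the same decision times as before, the policy $\pi_\theta$ acts on the age $a$ as follows:
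$$\pi_\theta:\quad\begin{cases}\text{sleep for }s_\theta(a),&a\le\theta,\\ \text{listen until the next packet},&a>\theta.\end{cases}$$

**Theorem 1.** *For Poisson arrivals and every $\tau>0$, the following hold.*

*(a) For $a\le\theta$, we have $\tau\le s_\theta(a)\le\max\{\tau,2\tau-a\}$. In particular, a sleep that follows a sleep without a packet lasts exactly $\tau$.*

*(b) Every causal policy satisfies $J(\pi)+\mu(\theta)(1-\gamma(\pi))\ge\rho(\theta)$, and $\pi_\theta$ attains equality. Hence $J(\pi_\theta)=J^\star(\gamma(\pi_\theta))$.*

*(c) For $0<\gamma<1$,*
$$J^\star(\gamma)=\max_{\theta\ge0}\big\{\rho(\theta)-\mu(\theta)(1-\gamma)\big\}.\tag{9}$$
*This value is approached arbitrarily closely by an initial random choice among the policies $\pi_\theta$ and the always-on policy.*

### B. The gain from a longer sleep

The main step is to show that lengthening a sleep never helps once the age has reached $\tau$. Put $\kappa=\phi_0/(1-q)$ and $b=\tau-\kappa$. Then
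$$\kappa-\phi_0=\kappa q,\qquad b+\kappa q=1-q,\qquad \kappa-\frac\tau2=\frac\tau2\coth\frac\tau2-1.$$
We also have
$$\kappa\ge\frac\tau2,\qquad b\ge\frac{1-q}2,\qquad \kappa q\le\frac{\phi_0}\tau\le1-q.\tag{10}$$
These four inequalities follow, in order, from $x\coth x\ge1$, $\sinh\tau\ge\tau$, $e^\tau\ge1+\tau$, and the convexity of $\phi$.

**Lemma 2.** *Let $\rho\le\bar\rho$, and define*
$$G(a)=\frac\tau2-\kappa-ab+e^{-\theta}\Big(\phi_0e^a+\kappa q-\frac{\phi_0}\tau\Big).$$
*For $0\le a\le\theta$ and almost every $s\in(\tau,2\tau)$,*
$$\partial_sQ_\rho(a,s)\le G(a)-b(s-\tau),\qquad G(a)\le\min\Big\{\frac{\psi_0}\tau,\ b(\tau-a)\Big\}.\tag{11}$$
*Moreover, $V_\rho=W$ on $[\min\{\theta,\tau\},\infty)$.*

*Proof.* Let $w=-W'$, so that $w(x)=\kappa\big(1-q^{\lceil(\theta-x)^+/\tau\rceil}\big)$ almost everywhere. This function is nonnegative and nonincreasing, and
$$w(x)\ge\kappa(1-e^{x-\theta})\ \ (x\ge0),\qquad w(x)\le\kappa(1-e^{x-\theta-\tau})\ \ (x\le\theta+\tau).$$
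Differentiation gives
$$\partial_sQ_\rho=\rho-\phi(s)-a(1-e^{-s})+e^{-s}\int_s^{s+a}w-e^{-s}w(a+s).\tag{12}$$
For $a\le\theta$, the last two terms satisfy
$$e^{-s}\int_s^{s+a}w\le q\int_\tau^{\tau+a}w\le\kappa q\big(a-e^{-\theta}(e^a-1)\big),$$
$$-e^{-s}w(a+s)\le-\kappa e^{-s}+\kappa e^{a-\theta}.$$
The convex function $\phi(s)+\kappa e^{-s}$ has value $\kappa$ and slope $b$ at $\tau$. It is therefore at least $\kappa+b(s-\tau)$. Insert these bounds in (12), together with $\rho\le\bar\rho$ and $1-e^{-s}\ge1-q$. This gives the first inequality of (11).

The bracket in $G$ is at least $\kappa-\phi_0/\tau>0$. Replacing $e^{-\theta}$ by $e^{-a}$ thus gives
$$G(a)\le\bar G(a):=\frac\tau2-\kappa q-ab-e^{-a}\Big(\frac{\phi_0}\tau-\kappa q\Big).$$
We have $\bar G(0)=\psi_0/\tau$. By (10), $\bar G'\le\phi_0/\tau-(1-q)\le0$ and
$$\bar G(a)\le\frac{\tau(1-q)}2-ab\le b(\tau-a).$$
This proves (11).

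If $\theta\ge\tau$, then (11) shows that $s=\tau$ is a maximizer for $a\in[\tau,\theta]$. So $V_\rho=W$ on this interval.

If $\theta<\tau$, then $w=0$ on $[\tau,\infty)$, and (12) gives
$$\partial_sQ_\rho(a,s)\le\bar\rho-\phi_0-a(1-q).\tag{13}$$
This is nonpositive at $a=\theta$, because $\bar\rho\le(\psi_0+\phi_0\theta)/\tau\le\phi_0+\theta(1-q)$.

In both cases $V_\rho(\theta)=W(\theta)=0$. By monotonicity, $V_\rho=0=W$ on $[\theta,\infty)$. ∎

### C. Proof of Theorem 1

(a) By (11), $\partial_sQ_{\rho(\theta)}(a,s)\le b(2\tau-a-s)$, which gives the bound on $s_\theta(a)$. After a sleep without a packet, the age is at least $\tau$.

(b) Equation (5) and $V\le V(0)$ give
$$\mu(\theta)\ge(\psi_0+\theta\phi_0)/\tau>0.\tag{14}$$
Apply Lemma 1 to $(V,\rho(\theta))$. By Lemma 2 and (8), $R=V-Q_{\rho(\theta)}\ge0$. Also $V-V'\ge0$. Dividing (3) by $T$ proves the lower bound.

Under $\pi_\theta$, every sleep has $R=0$, and listening occurs only at ages above $\theta$, where $V=V'=0$. The long-run limits exist because $\pi_\theta$ regenerates at each packet caught while listening. The cycles have finite mean, since any arrival-free interval of length $\theta+4\tau$ ends with the UE listening. Hence equality holds.

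(c) Part (b) shows that $J^\star(\gamma)$ is at least each term in (9).

For the converse, both sides of the equation for $\rho(\theta)$ are jointly continuous, and their difference is strictly monotone in $\rho$. So $\rho(\theta)$ and $\mu(\theta)$ are continuous. At $\theta=0$ we have $V=0$ and $\mu(0)=\rho(0)=\psi_0/\tau$. By (14), the range of $\mu(\cdot)$ is $[\mu(0),\infty)$. Also $\gamma(\pi_\theta)\to1$ as $\theta\to\infty$, because $\mu(\theta)(1-\gamma(\pi_\theta))\le\rho(\theta)\le\tau/2$.

Let $\hat J(\gamma)$ be the infimum of $J$ over finite mixtures of the stated policies with sleep ratio at least $\gamma$. This function is finite, convex and nondecreasing on $[0,1)$. Let $m\ge0$ be a subgradient at $\gamma$. Each of the stated policies $\pi$ satisfies
$$\hat J(\gamma)\le J(\pi)+m(\gamma-\gamma(\pi)).$$
If $m=\mu(\theta)$ for some $\theta$, take $\pi=\pi_\theta$. The right side is then $\rho(\theta)-\mu(\theta)(1-\gamma)$. If $m<\mu(0)$, take the always-on policy. The right side is then $m\gamma\le\rho(0)-\mu(0)(1-\gamma)$. Since $J^\star\le\hat J$, part (c) follows. ∎

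### D. When a fixed sleep time suffices

**Theorem 2.** *For Poisson arrivals, let the threshold policy $(\theta,r)$ have sleep ratio $\gamma$ and excess age $J_{\rm th}$.*

*(a) It is optimal among causal policies with sleep ratio at least $\gamma$ whose sleeps all last $\tau$.*

*(b) If $\max\{\theta,\tau\}\ge\ln3$, then $J^\star(\gamma)=J_{\rm th}$. No smaller constant has this property.*

*(c) In all cases, $J_{\rm th}-\tau^3/36\le J^\star(\gamma)\le J_{\rm th}$.*

*Proof.* We use Lemma 1 with $(W,\bar\rho)$. Part (a) follows from (3), (6) and (7). For general sleeps, (8) gives $R=W-Q_{\bar\rho}$. By Lemma 2, this can be negative only when $a<\min\{\theta,\tau\}$.

(b) We first show that
$$\kappa-\phi_0/\tau\le3(\kappa-\tau/2).\tag{15}$$
The right side minus the left side is $\tau\coth(\tau/2)-2-\psi_0/\tau$. After multiplication by $\tau e^\tau(e^\tau-1)$, it becomes
$$e^{2\tau}\big(\tfrac12\tau^2-\tau-1\big)+e^\tau\big(\tfrac32\tau^2+\tau+2\big)-1.$$
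This entire function vanishes at $0$. For $n\ge1$, its $n$th derivative there is
$$2^{n-3}(n^2-5n-8)+\tfrac12(3n^2-n+4).$$
The values for $n=1,\dots,6$ are $0,0,0,0,5,37$, and both terms are positive for $n\ge7$. This proves (15).

By (15) and the hypothesis,
$$\eta:=\frac\tau2-\kappa+e^{-\max\{\theta,\tau\}}\Big(\kappa-\frac{\phi_0}\tau\Big)\le0.$$
If $\theta\ge\tau$, then $G(0)=\eta\le0$ and $G(\tau)\le0$. Since $G$ is convex, $G\le0$ on $[0,\tau]$. If $\theta<\tau$, then (13) gives $\partial_sQ_{\bar\rho}\le\tau/2-q\phi_0/\tau-\phi_0=\eta$. In both cases $R\ge0$ everywhere, and optimality follows from (3) and (7).

For sharpness, fix $0<\theta<\ln3$ and let $\tau=\theta/n$. By (12), the right derivative of $Q_{\bar\rho}(0,\cdot)$ at $\tau$ equals
$$\eta=\tau^2\big(e^{-\theta}/4-1/12\big)+o(\tau^2),$$
which is positive for large $n$. So $R(0,s)<0$ for some $s\in(\tau,2\tau)$.

Modify the policy $(\theta,0)$ to use this length at age $0$. This happens once per cycle, so (3) gives $J+\bar\mu(1-\gamma)<\bar\rho$ for the modified policy. The policies $(\theta,r)$ lie on the line (7) and cover an interval of sleep ratios. Mixing a suitable one with a small weight of the modified policy beats $(\theta,1/2)$ at the same sleep ratio.

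(c) By (b), we may assume $\tau<\ln3$. Integrating (11) gives $R\ge-\delta$, where $\delta=\psi_0^2/(2b\tau^2)$. Between two consecutive arrivals, at most one sleep starts at an age below $\tau$. The expected sum in (3) is therefore at least $-\delta(T+1)$, and $J^\star(\gamma)\ge J_{\rm th}-\delta$.

Finally, $x\coth x\le1+x^2/3$ gives $b\ge\frac\tau2(1-\frac\tau6)$. For $\tau\le5/3$, Taylor's formula gives
$$\psi_0\le\frac{\tau^3}6\Big(1-\frac\tau4+\frac{\tau^2}{20}\Big)\le\frac{\tau^3}6\Big(1-\frac\tau6\Big).$$
Hence $\delta\le\tau^3/36$. ∎

## V. Average age with stationary traffic

We return to the general arrivals of Section II. Let $H(t)$ consist of the age $X(t)$ and the sequence of all completed gaps, latest first. Let $\mathbb E^0$ denote Palm expectation, with an arrival at $t_0=0$. Define the length-biased gap $L$ and its predecessors $\mathbf Y$ by
$$\mathbb Ef(L,\mathbf Y)=\lambda\,\mathbb E^0\big[Y_0\,f(Y_0;Y_{-1},Y_{-2},\dots)\big].$$
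Let $U$ be independent and uniform on $(0,1)$. Write $P$ for the law of $(UL,\mathbf Y)$ and $\tilde P$ for the law of $(L,\mathbf Y)$. We write $Pf$ for $\int f\,dP$.

We use two standard facts [11, Ch. 1]. By the Palm inversion formula, $H(t)$ has law $P$. By the Campbell–Mecke formula, every measurable $g\ge0$ satisfies
$$\mathbb E\int g(t,H(t-))\,M(dt)=\int\tilde Pg(t,\cdot)\,dt.\tag{16}$$

Thus sleep time is counted under $P$, while the cost (1) is counted under $\tilde P$. This leads to the Neyman–Pearson curve
$$\Lambda(\gamma)=\min\{\tilde Pf:\ 0\le f\le1,\ Pf\ge\gamma\}.$$

**Theorem 3.** *Fix the stationary traffic and $\gamma\in(0,1)$. As $\tau\to0$,*
$$J^\star(\gamma)=\frac\tau2\Lambda(\gamma)+o(\tau).$$

*Proof. Lower bound.* Let $Z$ be the density of the absolutely continuous part of $\tilde P$ with respect to $P$. Let $z$ be a $\gamma$-quantile of $Z$ under $P$. An optimal $f$ vanishes on a $P$-null set carrying the singular part. Elsewhere it equals $1$ on $\{Z<z\}$ and $0$ on $\{Z>z\}$, with ties randomized so that $Pf=\gamma$. Hence
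$$\Lambda(\gamma)=z\gamma-P(z-Z)^+.\tag{17}$$

Consider a policy with sleep ratio at least $\gamma$ and all $s_j\le2\tau$. Let $D(t)$ be the remaining sleep time, with $D=0$ at active times. This process is adapted and left-continuous. It is therefore a measurable function of $t$, $H(t-)$ and the seed. Put $\zeta(t)=\min\{z,Z(H(t))\}$. Conditioning on the seed and using (16) gives
$$\mathbb E\int_0^TD\,dM\ge\mathbb E\int_0^TD(t)\zeta(t)\,dt.$$
By (1), the left side is $\mathbb E\int_0^T(\Delta-X)\,dt+O(1)$.

The process $\zeta$ is bounded and stationary. Continuity of translation in $L^1$, with dominated convergence, gives
$$\omega(\tau):=\sup_{|u|\le2\tau}\mathbb E|\zeta(u)-\zeta(0)|=\sup_{|u|\le2\tau}\mathbb E\int_0^1|\zeta(t+u)-\zeta(t)|\,dt\to0.$$
On a sleep interval $I$ of length $s$, the function $D-s/2$ has integral zero and absolute value at most $s/2$. Therefore
$$\begin{aligned}\int_ID\zeta&=\frac s2\int_I\zeta+\frac1s\int_I\int_I\Big(D(t)-\frac s2\Big)\big(\zeta(t)-\zeta(u)\big)\,du\,dt\\&\ge\frac\tau2\int_I\zeta-\frac12\int_I\int_{|u-t|\le2\tau}|\zeta(t)-\zeta(u)|\,du\,dt.\end{aligned}$$
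Sum over the sleeps, and use $\zeta=z-(z-Z(H))^+$ and (17). This gives
$$J(\pi)\ge\frac\tau2\Lambda(\gamma)-2\tau\omega(\tau),$$
with an error that does not depend on the policy.

*Upper bound.* Let $f_0$ be optimal and let $0<\varepsilon<1$. Approximate $(1-\varepsilon)f_0+\varepsilon$ in $L^1(P+\tilde P)$ by a continuous function with values in $[0,1]$. Since $\gamma<1$, we obtain a continuous $f$ with $Pf\ge\gamma$ and $\tilde Pf\le\Lambda(\gamma)+2\varepsilon$.

Consider the *slotted rule* that sleeps during $(k\tau,(k+1)\tau)$ with probability $f(H(k\tau))$. Its sleep ratio is $Pf$. By (1) and (16), its excess age is at most
$$\frac1\tau\int_0^\tau(\tau-t)\,\mathbb E\big[f(L-t,\mathbf Y)\mathbf 1_{L>t}+\mathbf 1_{L\le t}\big]dt=\frac\tau2\big(\tilde Pf+o(1)\big).\tag{18}$$
Let $\tau\to0$ and then $\varepsilon\to0$. ∎

The rule above may use the whole arrival history, which is known at the gNB. The next rule needs only the UE's own age. Let $\bar F$ be the Palm survival function of a gap.

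**Corollary 1.** *Choose $\theta$ with $\Pr(X(0)\le\theta)=\gamma\in(0,1)$. As $\tau\to0$, the slotted rule that sleeps when the age is at most $\theta$ has*
$$J\le\frac\tau2\big(\gamma-\lambda\theta\bar F(\theta)\big)+o(\tau).$$
*Suppose the traffic is renewal, the gaps have a density with hazard rate $h$, and $xh(x)$ is nondecreasing where $\bar F>0$. Then $\Lambda(\gamma)=\gamma-\lambda\theta\bar F(\theta)$, so this rule is optimal to first order. For Poisson arrivals,*
$$\Lambda(\gamma)=\gamma+(1-\gamma)\ln(1-\gamma).\tag{19}$$

*Proof.* The function $f=\mathbf 1\{\text{age}\le\theta\}$ is left-continuous in the age, so (18) applies. We have $Pf=\lambda\mathbb E^0\min\{Y_0,\theta\}$ and $\tilde Pf=\lambda\mathbb E^0[Y_0\mathbf 1_{Y_0\le\theta}]$. Their difference is $\lambda\theta\bar F(\theta)$.

For renewal traffic, $\mathbf Y$ is independent of $L$. The densities of $UL$ and $L$ are $\lambda\bar F(x)$ and $\lambda xh(x)\bar F(x)$. So $Z=xh(x)$, and $f$ is a Neyman–Pearson test. For Poisson arrivals, $\bar F(\theta)=e^{-\lambda\theta}=1-\gamma$. ∎

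The identity $Z=xh(x)$ is a gap-weighted case of Papangelou's relation between Palm measure and stochastic intensity [11, Ch. 1]. Monotonicity of $xh(x)$ is the *increasing generalized failure rate* condition [12]. It holds for gamma, Weibull, lognormal and Pareto gaps. Sleeping first thus remains first-order optimal for many bursty sources. By comparison, the traffic-blind slotted rule $f\equiv\gamma$ has $J=\gamma\tau/2$ for every stationary source.

## VI. AoI performance analysis

### A. Comparison with DRX timers

Let $\gamma^\star=\tau e^\tau/(1+\tau e^\tau)$ be the boundary between the two phases in [1]. The setting used there is $(\infty,0,\tau)$, which is the threshold policy $(\tau,0)$.

**Theorem 4.** *Let the arrivals be Poisson and let $0<\gamma<1$. Consider timer settings with sleep ratio at least $\gamma$.*

*(a) If such a setting attains $J^\star(\gamma)$, then it is $(\infty,0,\tau)$ and $\gamma=\gamma^\star$.*

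*(b) As $\tau\to0$, the infimum of their excess ages is at least $\gamma\tau/2-o(\tau)$.*

*Proof.* (a) An optimal setting has $T_s\le2\tau$, since cutting longer sleeps strictly lowers the mean of (1). Let $\theta$ attain (9). By Theorem 1(b) and (14), the setting has sleep ratio exactly $\gamma$. Moreover, both nonnegative terms on the right of (3), with $v=V$, are $o(T)$.

For $a>\theta$ we have $R(a,s)\ge(a-\theta)\phi_0$, so sleeps cannot start above age $\theta$ at a positive rate. With finite $T_o$, long silences would cause such sleeps. Hence $T_o=\infty$. After buffered packets, sleeps start with positive density at all ages in $(T_i,T_i+T_s)$. Hence $\theta\ge T_i+T_s$.

Next, $V\ge W>0$ below $\theta$, so the UE cannot listen at these ages for a positive fraction of time. Hence $T_i=0$. Finally, if $T_s>\tau$, then sleeps start at ages in $(\tau,T_s)$ at a positive rate. There (11) gives $R\ge b(T_s-\tau)^2/2>0$. So $T_s=\tau$, and (4) gives $\gamma=\gamma^\star$.

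(b) Let $\gamma'\ge\gamma$ be the sleep ratio of a setting, and let $\bar a$ be the long-run mean age at the start of a sleep. By (2),
$$J=\frac{\gamma'}{T_s}\big(\psi(T_s)+\bar a\,\phi(T_s)\big).\tag{20}$$
Put $u=T_s+T_o$. The time between two sleep starts is at least the smaller of $u$ and the wait for the next arrival. Taking means gives $1-e^{-u}\le T_s/\gamma$.

It suffices to consider sequences of settings with $J=O(\tau)$. For these, (20) forces $T_s\to0$, and so $u\to0$. With probability $e^{-u}$, no packet comes during a sleep and its on-duration. The next sleep then starts at an age larger by $u$. Hence $\bar a\ge e^{-u}(\bar a+u)$, that is,
$$\bar a\ge\frac{u}{e^u-1}=1-o(1).$$
Now (20) gives $J\ge(1-o(1))\gamma T_s/2$, and $T_s\ge\tau$. ∎

By (19), the excess of the best timers is asymptotically at least $\gamma/\Lambda(\gamma)$ times the optimum. This factor is about $3.26$ at $\gamma=1/2$, and it grows like $2/\gamma$ as $\gamma\to0$.

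### B. Numerical values

Table I uses the parameters of [1], namely $\lambda=0.1$ packet/ms and $\tau=2$ ms. The threshold column evaluates (4). The timer columns evaluate (20), with the free timer fitted to $\gamma$. For $T_i=0$, conditioning on the arrivals between two sleep starts gives
$$\bar a=\frac{ue^{-u}+1-(1+T_s)e^{-T_s}}{1-e^{-u}}.$$

**Table I. Excess age over $\Delta_{LB}=10$ ms (all times in ms)**

| $\gamma$ | Two-phase policy $(T_o,0,\tau)$ | Timers $(\infty,0,T_s)$ | Threshold policy | $\theta$ |
|---|---|---|---|---|
| 0.3 | 0.186 | 0.062 | 0.044 | 2 |
| 0.5 | 0.418 | 0.366 | 0.144 | 6 |
| 0.7 | 0.646 | 1.38 | 0.327 | 11.07 |
| 0.9 | 0.880 | 5.24 | 0.662 | 22 |

By Theorem 2, the threshold policy is exactly optimal in the last two rows and within $0.0023$ ms of optimal in the first two. The gains concern the excess age, which is the only part of the TAoI that a sleep policy can affect.

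The threshold and two-phase policies both wake up at rate $\gamma/\tau$. Their comparison is therefore unchanged if each wake-up costs energy. They also have the same reception rate, mean delay and PAoI, because the arrivals during a sleep are independent of the history at its start. The improvement is thus invisible to PAoI.

## VII. Conclusion

For Poisson updates, we determined the minimum TAoI over all causal sleep policies with a given sleep ratio and minimum sleep time. The optimal UE sleeps while its information is fresh and listens once it is old. A single age threshold with a fixed sleep time is within $\lambda^2\tau^3/36$ of this minimum, and it is exactly optimal when $\lambda\max\{\theta,\tau\}\ge\ln3$. For stationary traffic, the first-order trade-off as $\tau\to0$ is a Neyman–Pearson curve. The exact optimum for non-Poisson traffic at fixed $\tau$, and the optimum with a charge per wake-up, are not determined here.

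## References

[1] H.-C. Lin, K.-H. Lin, and H.-Y. Wei, "Age of information for power-saving devices with DRX mechanism," in *Proc. IEEE ICC*, 2023, pp. 3234–3239; arXiv:2611.08949.

[2] H.-C. Lin, K.-H. Lin, and H.-Y. Wei, "Achieving optimal age of information in discontinuous reception devices," arXiv:2612.37621.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[4] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[5] J. Gong, J. Zhu, X. Chen, and X. Ma, "Sleep, sense or transmit: Energy-age tradeoff for status update with two-thresholds optimal policy," arXiv:2108.06007.

[6] J. Xu, X. Wu, Q. Huang, and P. Sun, "How should the server sleep? Age-energy tradeoff in sleep-wake server systems," arXiv:2204.12020.

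[7] P. Rafiee and O. Ozel, "Active status update packet drop control in an energy harvesting node," arXiv:1911.01407.

[8] H. Wang, B. Sheng, and X. Zhang, "Age-optimal target wake time: Provably good wake schedules for energy-constrained Wi-Fi status updating," arXiv:2608.21596.

[9] A. P. Azad, S. Alouf, E. Altman, V. Borkar, and G. S. Paschos, "Optimal control of sleep periods for wireless terminals," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 8, 2011.

[10] X. Ning and C. G. Cassandras, "Dynamic sleep time control in event-driven wireless sensor networks," in *Proc. IEEE CDC*, 2006.

[11] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[12] M. A. Lariviere, "A note on probability distributions with increasing generalized failure rates," *Oper. Res.*, vol. 54, no. 3, 2006.
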